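# Finding Near-Maximum-Likelihood Effectors in Arbitrary Directed Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cascade has run to completion on a directed network with known influence probabilities, and we see exactly which nodes are active. Which $k$ nodes most probably started it? This maximum-likelihood form of the effectors problem has been solved on acyclic networks and treated by heuristics on general ones.

We prove that the likelihood has no bad local optima on any directed network, under the independent cascade model, the linear threshold model, or any other triggering model. If a set of positive likelihood cannot be improved by replacing one node, then replacing $d$ nodes gains a factor of at most $2^d$. For independent cascades and linear thresholds, this gives a randomized polynomial-time algorithm within a factor $(2+\epsilon)^k$ of the optimum. The loss is about one bit per effector, whatever the size of the network. For some constant $c>1$, achieving a factor $c^k$ is NP-hard.

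We also prove that the posterior distribution of the $k$ sources is log-concave, and that in these two models it can be approximately sampled in polynomial time. Consequently, when the true sources are uniformly random, one can find with high probability $k$ effectors whose cost, in the original sense of Lappas, Terzi, Gunopulos and Mannila, exceeds that of the true sources by at most $\epsilon$.

**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; G.3 [Probability and Statistics]: Probabilistic algorithms

**General Terms:** Algorithms, Theory

**Keywords:** effectors, maximum likelihood, local search, log-concave polynomials

## 1. INTRODUCTION

Take a network with nodes $s,t,u_1,\dots,u_m$, where $m$ is large. Node $s$ activates every $u_i$ with certainty, each $u_i$ activates $t$ with probability $1/m$, and $t$ activates $s$ with probability $2/m$. All nodes are observed to be active, and we may name one of them as the explanation. The most probable spanning tree is rooted at $t$: it has probability $2/m$, against $1/m$ for any tree rooted at $s$. Yet a cascade from $s$ reproduces the observation with probability $1-(1-1/m)^m>0.63$, while a cascade from $t$ does so with probability $2/m$. The evidence for $s$ is spread over many trees, and keeping only one of them discards it.

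Lappas, Terzi, Gunopulos and Mannila [16] introduced the task of choosing $k$ active nodes, called *effectors*, to explain an observed activation state. They measured an explanation by the expected number of nodes on which a new cascade disagrees with the observation. Their method for general networks first extracts a tree. Tong, Li, Wu and Du [23] measured an explanation by its *likelihood*, the probability that it reproduces the observation. Their method first extracts an acyclic subgraph. Neither method comes with a guarantee on the original network.

Cycles are the main difficulty for the likelihood. Without them it is a product of one term per node, and the effectors can be chosen separately. With them the value of each effector depends on all the others. Friendship, collaboration and contact networks are full of cycles, so this is the case that matters in applications.

**Our contribution:** We assume that the influence probabilities are known, that the cascade has finished, and that the state of every node is observed. The directed network is arbitrary, and $k$ is part of the input.

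- In every triggering model, a set $X$ of positive likelihood that no single replacement improves is within a factor $2^{|Y\setminus X|}$ of *every* set $Y$ of the same size (Theorem 2).
- For independent cascades and linear thresholds, local search finds in randomized polynomial time a set within a factor $(2+\epsilon)^{|Y\setminus X|}$ of every such $Y$ (Theorem 3). This is a $(2+\epsilon)^k$-approximation. It is exact when the optimum beats each competitor by more than a factor $2+\epsilon$ per differing node.
- In both models, a factor $c^k$ is NP-hard for some constant $c>1$ (Theorem 1). The additive error in log-likelihood is therefore optimal up to a constant factor. We do not determine the best base.
- In both models, the posterior distribution of the $k$ sources can be approximately sampled in polynomial time (Theorems 4 and 5). For randomly drawn sources, this yields exactly $k$ effectors whose cost in the sense of [16] is, with high probability, at most that of the true sources plus $\epsilon$ (Corollary 2). We make no worst-case claim for that cost.

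All the positive results allow prior weights on the nodes, as well as influence from outside the network.

**Our approach:** We study the ratio between the likelihood of a set $S$ and the likelihood of $S$ with one more node $v$. This ratio is a monotone submodular function of $S$. The interaction between an outgoing effector and an incoming one can be read from the ratio of either node. One reading limits the total interaction of each incoming node. The other bounds the gain from many replacements in terms of these interactions. A greedy matching combines the two bounds.

**Roadmap:** Section 2 reviews earlier work, and Section 3 gives the models and the results we cite. Section 4 states the problem and proves the lower bound. Section 5 contains the main inequality and the algorithm. Section 6 treats sampling and the original cost, and Section 7 concludes.

## 2. RELATED WORK

Lappas et al. [16] give a dynamic program for their cost on directed trees. Bulteau et al. [7] correct some of their complexity claims, give a parameterized analysis, and note that hardness of approximation follows from reductions from Set Cover. Nguyen et al. [18] approximate a version of the cost without a budget, with a ratio that depends on the network.

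The closest work is that of Tong et al. [23], who pose the maximum-likelihood problem studied here and solve it on connected acyclic networks. We know of no earlier polynomial-time guarantee for general networks that depends only on $k$, when $k$ is part of the input. Other approaches to source detection include rumor centrality [22], minimum description length [20], belief propagation [2], and Markov chains for a single source [24].

Evaluating the likelihood of a *given* set is a network reliability problem. Guo and Jerrum [13] approximated it on symmetric networks, using the cluster-popping algorithm of Gorodezky and Pak [12]. Feng, Fu and Guo [11] settled two-terminal reliability, and Chen and Liu [9] obtained an approximation scheme for root-to-all reliability in all directed graphs. We use the latter as a subroutine. By enumeration it handles constant $k$. Our concern is the search among exponentially many sets.

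The traps of Section 5.1 are the minimal clusters of [12, 13]. The sign property in Lemma 3 is classical [8, 21], and the monotonicity in Lemma 4 is the known log-submodularity of Shearer's polynomial [14]. We include short proofs. Our new step is the passage from the submodularity in Lemma 4 to Theorem 2.

Theorem 2 is modeled on an inequality for valuated matroids, where it holds with $1$ in place of $2$ [17]. For comparison, the largest $k\times k$ principal minor of a positive semidefinite matrix can be approximated within about $e^k$ by convex programming [19], and general local-search arguments give $k^{O(k)}$ [5].

Section 6 uses the theory of log-concave polynomials [3, 4, 6]. Related log-concavity theorems are known for matroids [4, 6], which underlie symmetric independent cascades, and for principal minors of M-matrices [6, 10], which underlie linear thresholds. We do not claim Theorem 4 as new in those two cases. Its purpose is to cover directed independent cascades and general triggering models.

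## 3. PRELIMINARIES

The network has a set $V$ of $n$ nodes. An extra node $\rho\notin V$ is always active and represents outside influence. Giving $\rho$ no edges recovers the setting of [16, 23]. The observed set of active nodes is $A\subseteq V$. We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$. A *$k$-set* is a subset of $A$ of size $k$, where $1\le k\le |A|$.

### 3.1 The propagation models

In a *triggering model* [15], each $v\in V$ draws a random set $T_v\subseteq (V+\rho)-v$, independently of all other nodes. The edge $u\to v$ is *live* if $u\in T_v$. The cascade from $X\subseteq V$ activates the nodes of $V$ that are reachable from $X+\rho$ along live edges.

Two special cases are specified by edge probabilities $p(u\to v)$.

- In the *independent cascade* (IC) model, each $u$ belongs to $T_v$ independently with probability $p(u\to v)$.
- In the *linear threshold* (LT) model, $\sum_u p(u\to v)\le1$. Here $T_v=\{u\}$ with probability $p(u\to v)$, and $T_v=\emptyset$ with the remaining probability.

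In algorithmic statements, all input numbers are rationals written in binary.

### 3.2 Results that we use

FACT 1 ([9, Corollary C.12]). *There is a fully polynomial randomized approximation scheme for the probability that a given root reaches every node of a directed multigraph whose edges are retained independently with given rational probabilities.*

A polynomial is *completely log-concave* if it, and all its iterated derivatives in nonnegative directions, are nonnegative and log-concave on the nonnegative orthant. The zero polynomial is included. For a fixed degree and number of variables, the property is preserved under limits [4].

FACT 2 ([4, Lemma 2.1 and Theorem 3.2]). *Let $g$ be homogeneous of degree $k\ge2$ with nonnegative coefficients. Suppose that no partial derivative of order at most $k-2$ is a sum of two nonzero polynomials in disjoint sets of variables. Suppose also that the Hessian of each partial derivative of order $k-2$ has at most one positive eigenvalue. Then $g$ is completely log-concave.*

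Let $\mu$ be a distribution on $k$-sets. From $X$, the *down-up walk* removes a uniformly random $x\in X$. It then adds a node $y\notin X-x$ with probability proportional to $\mu(X-x+y)$.

FACT 3 ([3, Theorem 1.1]). *Suppose that $\sum_X\mu(X)\prod_{v\in X}z_v$ is completely log-concave and that $\mu(X_0)>0$. After $\lceil k\ln(1/(\delta\mu(X_0)))\rceil$ steps from $X_0$, and at all later times, the down-up walk is within total variation distance $\delta$ of $\mu$.*

## 4. THE PROBLEM

For $X\subseteq A$, let $L(X)$ be the probability that the cascade from $X$ activates exactly $A$. Each node has a prior weight $w_v>0$, and the *score* of $X$ is
$$f(X)=L(X)\prod_{v\in X}w_v .$$

PROBLEM 1 (MOST LIKELY $k$-EFFECTORS). *Given the network, the set $A$, the weights and the integer $k$, find a $k$-set of maximum score.*

With unit weights and no outside influence, this is the problem of [23]. In general, if $k$ sources are drawn with probability proportional to the product of their weights, then $f$ is proportional to their posterior probability.

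Let $R(X)$ be the probability that every node of $A$ is reachable from $X+\rho$ along live edges inside $A+\rho$. Let $\beta$ be the probability that no live edge leads from $A+\rho$ to $V\setminus A$.

OBSERVATION 1. *In every triggering model, $L(X)=\beta R(X)$ for all $X\subseteq A$.*

Indeed, the cascade activates exactly $A$ if and only if both events occur. The first depends on the sets $T_v$ with $v\in A$, and the second on those with $v\notin A$. Since $R$ is nondecreasing, with unit weights nothing is gained by using fewer than $k$ effectors.

LEMMA 1. *The following hold in the IC and LT models.*

*(a) In polynomial time one can find a $k$-set of positive score or decide that there is none.*

*(b) One can compute an integer $B$, of value polynomial in the input size, such that any two positive scores of $k$-sets are within a factor $2^B$.*

*(c) Given $X$ and $\eta,\delta\in(0,1)$, one can compute an estimate that lies in $[f(X)/(1+\eta),\,(1+\eta)f(X)]$ with probability at least $1-\delta$. The time is polynomial in the input size, $1/\eta$ and $\log(1/\delta)$.*

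PROOF. The number $\beta$ is an explicit product. If it is zero, then so are all scores, so assume $\beta>0$. Let $G_A$ be the graph of positive-probability edges inside $A+\rho$. Let $p_{\min}$ be the smallest of their probabilities, or $1$ if there are no such edges.

If $R(X)>0$, then $X+\rho$ reaches all of $A$ in $G_A$. Conversely, if it does, fix a forest witnessing this, with one entering edge for each node of $A\setminus X$. Its edges have distinct heads, so they are all live with probability at least $p_{\min}^n$. Thus every positive value of $R$ lies in $[p_{\min}^n,1]$, which gives (b).

It also follows that $R(X)>0$ exactly when $X$ meets every strongly connected component of $G_A$, other than $\{\rho\}$, that has no entering edge. Choosing one node from each such component and padding to size $k$ gives (a).

For (c), restrict the network to $A+\rho$ and merge $X+\rho$ into one root. In the IC model, $R(X)$ is the probability in Fact 1, and taking medians reduces the failure probability to $\delta$. In the LT model, $R(X)$ is the total weight of the spanning arborescences from the root, which the directed matrix-tree theorem gives exactly. □

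Our algorithms assume that some $k$-set has positive score, since otherwise all $k$-sets are optimal. We first show that a loss exponential in $k$ is unavoidable.

THEOREM 1. *There is a constant $c>1$ such that approximating Problem 1 within a factor $c^k$ is NP-hard, in both the IC and LT models. This holds for symmetric networks of degree three with equal edge probabilities, unit weights, no outside influence, and all nodes active.*

PROOF. For some $\gamma>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within $1+\gamma$ [1]. Given a cubic graph $H$ on $n$ nodes, replace every edge by two opposite edges, and make all nodes active. For IC, give every edge probability $1/2$. Let $k$ be the size of a minimum vertex cover. Such a cover has likelihood $(7/8)^{n-k}$.

Let $X$ be any $k$-set, and let $M$ be a maximal matching of $H-X$. If the cascade from $X$ activates everything, then $T_v\ne\emptyset$ for all $v\notin X$. Moreover, no edge $uv\in M$ has both $T_u=\{v\}$ and $T_v=\{u\}$. A matched pair meets these conditions with probability $49/64-1/64$. By independence,
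$$L(X)\le(7/8)^{n-k}(48/49)^{|M|}.$$

Put $c=(49/48)^{\gamma/2}$. If $X$ is a $c^k$-approximation, then $|M|\le\gamma k/2$. Adding the endpoints of $M$ to $X$ gives a vertex cover of size at most $(1+\gamma)k$. Trying every value of $k$ and keeping the smallest cover completes the reduction.

For LT, give every edge probability $1/3$. A vertex cover has likelihood $1$, and in general $L(X)\le(8/9)^{|M|}$. The same constant works. □

## 5. FINDING EFFECTORS IN ARBITRARY NETWORKS

Sections 5.1 and 5.2 apply to every triggering model. Call a model *positive* if $R(S)>0$ for all $S\subseteq A$. Any model becomes positive if, for each $v\in A$ independently, we add $\rho$ to $T_v$ with probability $\lambda>0$. As $\lambda\to0$, all values of $R$ converge to their original values.

### 5.1 The effect of one effector

A nonempty set $W\subseteq A$ is a *trap* if its live edges make it strongly connected and no live edge enters it from $(A+\rho)\setminus W$. A single node counts as strongly connected. Let $\tau(W)$ be the probability that $W$ is a trap.

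For $U\subseteq A$, define a polynomial in the variables $(t_v)_{v\in A}$ by
$$Z_U(t)=\sum_{\mathcal F}\ \prod_{W\in\mathcal F}\Big(-\tau(W)\prod_{v\in W}t_v\Big).$$
Here $\mathcal F$ ranges over all families of pairwise disjoint nonempty subsets of $U$, including the empty family. The polynomial has degree at most one in each variable. Setting $t_v=0$ for all $v\in S$ turns $Z_U$ into $Z_{U\setminus S}$.

LEMMA 2. *For every $S\subseteq A$, we have $R(S)=Z_{A\setminus S}(\mathbf 1)$.*

PROOF. Work in the live graph on $A+\rho$. A trap disjoint from $S$ is not reached from $S+\rho$. Conversely, suppose that the set of unreached nodes is nonempty. No live edge enters it, so one of its strongly connected components has no entering edge. This component is a trap disjoint from $S$. Hence $R(S)$ is the probability that $A\setminus S$ contains no trap.

Apply inclusion-exclusion. Traps are strongly connected components, so two distinct intersecting sets cannot both be traps. Whether $W$ is a trap depends only on $(T_v)_{v\in W}$, so these events are independent for disjoint sets. The surviving terms are those of $Z_{A\setminus S}(\mathbf 1)$. □

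We now work in the ring of power series with absolutely summable coefficients. Evaluation at a point of $[0,1]^A$ respects sums and products in this ring. Call a member of the ring *nonnegative* if all its coefficients are nonnegative. If $\Phi$ is nonnegative and $\Phi(\mathbf 1)<1$, then $1-\Phi$ has the nonnegative inverse $\sum_{j\ge0}\Phi^j$.

LEMMA 3. *In a positive model, for every $v\in U\subseteq A$ there is a nonnegative series $\Phi_{U,v}$ such that $\Phi_{U,v}(\mathbf 1)<1$ and*
$$Z_U=Z_{U-v}\,(1-\Phi_{U,v}). \tag{1}$$

PROOF. We use induction on $|U|$. Separating the families according to the member that contains $v$, if any, gives
$$Z_U=Z_{U-v}-\sum_{W:\ v\in W\subseteq U}\tau(W)\Big(\prod_{u\in W}t_u\Big)Z_{U\setminus W}.$$
Fix such a $W$, and delete the nodes of $W-v$ from $U-v$ one at a time. By the induction hypothesis, each deletion multiplies $Z$ by a nonnegative series. Hence $Z_{U\setminus W}=Z_{U-v}\Psi_W$ with $\Psi_W$ nonnegative. For $W=\{v\}$ we have $\Psi_W=1$, which also covers the base case.

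Equation (1) now holds with $\Phi_{U,v}=\sum_W\tau(W)\big(\prod_{u\in W}t_u\big)\Psi_W$. Both $Z_U(\mathbf 1)$ and $Z_{U-v}(\mathbf 1)$ are positive by Lemma 2. Evaluating (1) at $\mathbf 1$ therefore gives $\Phi_{U,v}(\mathbf 1)<1$. □

For $v\in A$ and $S\subseteq A-v$, put
$$e_v(S)=\frac{R(S)}{R(S+v)}.$$
This is the probability that $v$ is unnecessary as an effector, given that $S+v$ suffices.

LEMMA 4. *In a positive model, each $e_v$ is positive, nondecreasing and submodular on the subsets of $A-v$.*

PROOF. Positivity is immediate. Evaluate (1), with $U=A$, at the indicator vector of $A\setminus S$. By Lemma 2, $1-e_v(S)$ is the sum of the coefficients of those monomials of $\Phi_{A,v}$ that contain no variable indexed by $S$.

For $y\notin S+v$, the increment $e_v(S+y)-e_v(S)$ is therefore the sum over those monomials that contain $t_y$ and no variable indexed by $S$. This sum is nonnegative, and it cannot increase as $S$ grows. □

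### 5.2 From one replacement to many

THEOREM 2. *Consider any triggering model on any directed network. Let $X$ and $Y$ be $k$-sets with $d=|Y\setminus X|\ge1$. There is a bijection $\sigma:X\setminus Y\to Y\setminus X$ such that*
$$f(Y)\,f(X)^{d-1}\ \le\ 2^d\prod_{x\in X\setminus Y}f\big(X-x+\sigma(x)\big). \tag{2}$$
*In particular, if $f(X)>0$ and no single replacement multiplies the score of $X$ by more than $\kappa$, then $f(Y)\le(2\kappa)^d f(X)$.*

PROOF. The factor $\beta$ and each weight $w_v$ occur equally often on the two sides of (2). It therefore suffices to prove (2) for $R$. We may also assume that the model is positive. Indeed, there are finitely many bijections, so one of them works along a sequence $\lambda\to0$, and the inequality passes to the limit. Write $P=X\setminus Y$ and $Q=Y\setminus X$.

*Step 1: one factor for each outgoing node.* Pass from $X$ to $Y$ by first adding the nodes of $Q$ and then removing those of $P$. By the monotonicity in Lemma 4, adding $y$ multiplies $R$ by at most $1/e_y(X)$. Likewise, removing $x$ multiplies it by at most $e_x((X-x)\cup Q)$. Hence
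$$\frac{R(Y)}{R(X)}\le\frac{\prod_{x\in P}e_x((X-x)\cup Q)}{\prod_{y\in Q}e_y(X)}.$$
For a single replacement we have the identity
$$\frac{R(X-x+y)}{R(X)}=\frac{e_x(X-x+y)}{e_y(X)}.$$
It is thus enough to find $\sigma$ such that
$$\prod_{x\in P}\ell_x\le2^d,\qquad\text{where}\quad \ell_x=\frac{e_x((X-x)\cup Q)}{e_x(X-x+\sigma(x))}. \tag{3}$$

*Step 2: interactions.* For $x\in P$ and $y\in Q$, define $\theta_{xy}$ by
$$1-\theta_{xy}=\frac{R(X-x)\,R(X+y)}{R(X)\,R(X-x+y)}=\frac{e_x(X-x)}{e_x(X-x+y)}=\frac{e_y(X-x)}{e_y(X)}. \tag{4}$$
Lemma 4 gives $0\le\theta_{xy}<1$. By the submodularity of $e_y$,
$$\sum_{x\in P}\big(e_y(X)-e_y(X-x)\big)\le e_y(X)-e_y(X\setminus P)\le e_y(X).$$
Dividing by $e_y(X)$ and using the last expression in (4), we get
$$\sum_{x\in P}\theta_{xy}\le1\qquad\text{for every }y\in Q. \tag{5}$$

For any bijection $\sigma$, the submodularity of $e_x$ gives
$$e_x((X-x)\cup Q)\le e_x(X-x+\sigma(x))+\sum_{y\in Q-\sigma(x)}\big(e_x(X-x+y)-e_x(X-x)\big).$$
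By (4), $e_x(X-x+y)=e_x(X-x)/(1-\theta_{xy})$. Substituting this yields
$$\ell_x\le1+\sum_{y\in Q-\sigma(x)}\theta_{xy}\,\frac{1-\theta_{x\sigma(x)}}{1-\theta_{xy}}. \tag{6}$$

*Step 3: the matching.* Build $\sigma$ greedily. Among the pairs $(x,y)$ with both nodes unmatched, repeatedly match one with the largest $\theta_{xy}$. Write $\theta^*_y=\theta_{\sigma^{-1}(y),\,y}$.

Suppose that $y\ne\sigma(x)$. The pair $(x,y)$ was still available when the first of its two nodes was matched. Therefore $\theta_{xy}\le\max\{\theta_{x\sigma(x)},\theta^*_y\}$, and so
$$1-\theta_{xy}\ge(1-\theta_{x\sigma(x)})(1-\theta^*_y).$$
Insert this into (6), sum over $x$, and apply (5):
$$\sum_{x\in P}\ell_x\ \le\ d+\sum_{y\in Q}\frac{1}{1-\theta^*_y}\sum_{x\in P-\sigma^{-1}(y)}\theta_{xy}\ \le\ 2d .$$
The inequality of arithmetic and geometric means gives (3), and hence (2). The last assertion follows by bounding each factor on the right of (2) by $\kappa f(X)$. □

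The base $2$ cannot be lowered below $3^{1/3}\approx1.44$. Consider an LT network with six active nodes $x,y_1,y_2,y_3,z_1,z_2$, and with
$$p(x\to y_i)=1,\qquad p(y_i\to x)=1/3,\qquad p(\rho\to z_j)=1 .$$
Let $w_x=1/3$, and let all other weights be $1$. The set $\{x,z_1,z_2\}$ has score $1/3$, as does every set obtained from it by one replacement. The set $\{y_1,y_2,y_3\}$ has score $1$. Disjoint copies give local optima that lose a factor $3^{k/3}$.

### 5.3 The `Swap` algorithm

Given $\epsilon\in(0,1)$, put $\eta=\epsilon/20$. The algorithm `Swap` starts from the $k$-set $X$ of Lemma 1(a) and runs the following round at most $\lfloor B/\eta\rfloor+1$ times.

1. Compute estimates $\hat f$, within a factor $1+\eta$, of the scores of $X$ and of all sets $X-x+y$ with $x\in X$ and $y\in A\setminus X$.
2. If one of these sets $X'$ has $\hat f(X')>(1+\eta)^3\hat f(X)$, replace $X$ by $X'$. Otherwise stop.

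It returns the final set $X$.

THEOREM 3. *Consider the IC or LT model on any directed network, and suppose that some $k$-set has positive score. For $\epsilon,\delta\in(0,1)$, `Swap` runs in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output $X$ satisfies*
$$f(Y)\le(2+\epsilon)^{|Y\setminus X|}\,f(X)\qquad\text{for every $k$-set }Y. \tag{7}$$

PROOF. The algorithm requests polynomially many estimates. By Lemma 1(c) and a union bound, we can make all of them accurate with probability at least $1-\delta$ within the stated time. Assume that they are accurate.

Every move multiplies the true score by more than $1+\eta\ge2^\eta$. By Lemma 1(b), there are at most $\lfloor B/\eta\rfloor$ moves. The algorithm therefore ends with a round in which it finds no move. In that round, every neighbor $X'$ satisfies
$$f(X')\le(1+\eta)^5f(X)\le(1+\epsilon/2)f(X).$$
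Apply Theorem 2 with $\kappa=1+\epsilon/2$. □

One way to judge this loss is by description length, in the spirit of [20]. Naming the effectors and then encoding the observation takes
$$\mathrm{DL}(X)=\log_2\binom nk+\log_2\frac1{L(X)}$$
bits. The loss of `Swap` is small compared with the first term whenever $k$ is small compared with $n$.

COROLLARY 1. *Suppose that the output $X$ satisfies (7).*

*(a) If a $k$-set $Y$ has $f(Y)>(2+\epsilon)^{|Y\setminus S|}f(S)$ for every other $k$-set $S$, then $X=Y$.*

*(b) With unit weights and $k<n$,*
$$\mathrm{DL}(X)\le\Big(1+\frac{\log_2(2+\epsilon)}{\log_2(n/k)}\Big)\min_{|Y|=k}\mathrm{DL}(Y).$$

PROOF. For (a), the case $X\ne Y$ would contradict (7). For (b), inequality (7) gives $\mathrm{DL}(X)\le\mathrm{DL}(Y)+k\log_2(2+\epsilon)$. Also $\mathrm{DL}(Y)\ge\log_2\binom nk\ge k\log_2(n/k)$. □

## 6. SAMPLING THE EFFECTORS

Many sets may explain an observation almost equally well. It is then useful to sample from the posterior distribution $\mu$, which gives each $k$-set probability proportional to its score. Lemma 3 provides the structure needed for this as well.

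THEOREM 4. *In every triggering model on every directed network, the polynomial*
$$g(z)=\sum_{X\subseteq A,\ |X|=k}f(X)\prod_{v\in X}z_v$$
*is completely log-concave.*

PROOF. The cases $k=1$ and $\beta=0$ are immediate. By taking limits, we may assume that the model is positive. We verify the conditions of Fact 2.

Derivatives that repeat a variable vanish. Consider the derivative in the variables of a set $S$ with $|S|\le k-2$. It contains every square-free monomial of degree $k-|S|\ge2$ in the remaining variables, so it does not split over disjoint sets of variables.

Now let $|S|=k-2$ and $U=A\setminus S$. For distinct $u,v\in U$, write
$$r=R(S),\qquad r_u=R(S+u),\qquad r_{uv}=R(S+u+v).$$
Let $M$ be the matrix indexed by $U$ with zero diagonal and off-diagonal entries $r_{uv}$. Apart from zero rows and columns, the Hessian of the derivative is a positive multiple of $DMD$, where $D=\operatorname{diag}(w_u)$. It suffices to show that $M$ has at most one positive eigenvalue.

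Repeated use of Lemma 3 gives $Z_U=\prod_i(1-\Phi_i)$, with each $\Phi_i$ nonnegative and $\Phi_i(\mathbf 1)<1$. Hence
$$-\ln Z_U=\sum_i\sum_{j\ge1}\Phi_i^{\,j}/j$$
is a nonnegative series. Substitute $t_u=\exp(s_u)$ with $s_u\le0$. The result is a convergent nonnegative combination of exponentials of linear functions, so it is convex in $s$. It extends smoothly to a neighborhood of $s=0$, because $Z_U$ is a polynomial with $Z_U(\mathbf 1)=r>0$. By continuity, its Hessian $H$ at $s=0$ is positive semidefinite.

Since $Z_U$ has degree at most one in each variable, Lemma 2 gives, at $s=0$,
$$\frac{\partial Z_U}{\partial s_u}=\frac{\partial^2Z_U}{\partial s_u^2}=r-r_u,\qquad \frac{\partial^2Z_U}{\partial s_u\,\partial s_v}=r-r_u-r_v+r_{uv}.$$
Consequently $r^2H_{uu}=r_u^2-r\,r_u$ and $r^2H_{uv}=r_ur_v-r\,r_{uv}$. With $b=(r_u)_{u\in U}$, these identities say that
$$rM=bb^{\mathsf T}-r^2H-r\operatorname{diag}(b).$$
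Thus $M$ is negative semidefinite on the hyperplane orthogonal to $b$, and it has at most one positive eigenvalue. □

THEOREM 5. *Consider the IC or LT model on any directed network, and suppose that some $k$-set has positive score. One can sample a $k$-set within total variation distance $\delta$ of $\mu$, in time polynomial in the input size and $1/\delta$.*

PROOF. Start from the set $X_0$ of Lemma 1(a). By Lemma 1(b), $\mu(X_0)\ge2^{-B}n^{-k}$. By Theorem 4 and Fact 3, the down-up walk is within $\delta/3$ of $\mu$ after
$$T=\lceil k\ln(3\cdot2^Bn^k/\delta)\rceil$$
steps.

Simulate each step using fresh estimates of the scores, with $\eta=\delta/(6T)$. Choose their failure probabilities to sum to at most $\delta/3$. When the estimates are accurate, each transition probability is at least $(1+\eta)^{-2}\ge1-2\eta$ times its exact value. The simulated and exact walks can therefore be coupled so that they separate with probability at most $\delta/3+2\eta T=2\delta/3$. □

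We finish with the cost of Lappas et al. [16]. Let $\mathbf a$ be the indicator vector of $A$, and let $\alpha(v,X)$ be the probability that a new cascade from $X$ activates $v$. Their cost is
$$C(X)=\sum_{v\in V}|\mathbf a(v)-\alpha(v,X)|.$$

COROLLARY 2. *Consider the IC or LT model on any directed network. Let $X^*$ be a random subset of $V$ of size $k$, drawn with probability proportional to $\prod_{v\in X^*}w_v$. Let $A$ be the outcome of a cascade from $X^*$. Given the network, the weights, $k$ and $A$, one can compute a $k$-set $X$ such that*
$$\Pr\big[C(X)\le C(X^*)+\epsilon\big]\ge1-\delta .$$
*The probability is over $X^*$, the cascade and the algorithm. The time is polynomial in the input size, $1/\epsilon$ and $1/\delta$.*

PROOF. Let $N=\lceil3/\delta\rceil$. Use Theorem 5 to draw $N$ independent sets, each within distance $\delta/(3N)$ of $\mu$. They can be coupled with exact independent samples $X_1,\dots,X_N$, with total failure probability at most $\delta/3$.

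Given $A$, the set $X^*$ also has law $\mu$, so $X^*,X_1,\dots,X_N$ are independent and identically distributed. The probability that $X^*$ has strictly smaller cost than all the others is therefore at most $1/(N+1)\le\delta/3$.

The cost of a set is the expected number of nodes on which a new cascade from it disagrees with $A$. This number lies in $[0,n]$. By Hoeffding's inequality, polynomially many simulations estimate all $N$ costs within $\epsilon/2$, with failure probability at most $\delta/3$. Return the sample with the smallest estimate. □

## 7. CONCLUSIONS

For a finished and fully observed cascade, likely effectors can be found without first reducing the network to a tree or an acyclic graph. In the IC and LT models, replacing one node at a time loses about one bit of log-likelihood for each node on which the answer differs from the optimum. A loss linear in $k$ is NP-hard to avoid. The same structure allows posterior sampling, and hence matches the original cost of randomly drawn sources on every directed network.

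Three questions remain open. The best base in Theorem 2 lies between $3^{1/3}$ and $2$, and we do not know its value. We also do not know the best base achievable in polynomial time. Finally, our proofs use live edges, and it would be interesting to know whether Theorem 2 holds, with some constant base, for all submodular threshold models.

## 8. REFERENCES

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theor. Comput. Sci.*, 237:123–134, 2000.

[2] F. Altarelli, A. Braunstein, L. Dall'Asta, A. Lage-Castellanos, and R. Zecchina. Bayesian inference of epidemics on networks via belief propagation. *Phys. Rev. Lett.*, 112:118701, 2014.

[3] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *STOC*, 2019.

[4] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids. arXiv:1811.01600, 2018.

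[5] N. Anari and T.-D. Vuong. From sampling to optimization on discrete domains with applications to determinant maximization. In *COLT*, 2022.

[6] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192(3):821–891, 2020.

[7] L. Bulteau, S. Fafianie, V. Froese, R. Niedermeier, and N. Talmon. The complexity of finding effectors. In *TAMC*, pages 224–235, 2015. Full version: arXiv:1411.7838.

[8] P. Cartier and D. Foata. *Problèmes combinatoires de commutation et réarrangements*. Lecture Notes in Mathematics 85. Springer, 1969.

[9] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

[10] H. Fang and B. Ma. Gårding polynomials. arXiv:2604.27755, 2026.

[11] W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

[12] I. Gorodezky and I. Pak. Generalized loop-erased random walks and approximate reachability. *Random Struct. Algorithms*, 44(2):201–223, 2014.

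[13] H. Guo and M. Jerrum. A polynomial-time approximation algorithm for all-terminal network reliability. *SIAM J. Comput.*, 48(3):964–978, 2019.

[14] N. J. A. Harvey and J. Vondrák. An algorithmic proof of the Lovász local lemma via resampling oracles. In *FOCS*, 2015.

[15] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[16] T. Lappas, E. Terzi, D. Gunopulos, and H. Mannila. Finding effectors in social networks. In *KDD*, 2010.

[17] K. Murota. Valuated matroid intersection I: Optimality criteria. *SIAM J. Discrete Math.*, 9(4):545–561, 1996.

[18] H. T. Nguyen, P. Ghosh, M. L. Mayo, and T. N. Dinh. Multiple infection sources identification with provable guarantees. In *CIKM*, 2016.

[19] A. Nikolov. Randomized rounding for the largest simplex problem. In *STOC*, 2015.

[20] B. A. Prakash, J. Vreeken, and C. Faloutsos. Spotting culprits in epidemics: How many and which ones? In *ICDM*, 2012.

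[21] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 118:1151–1261, 2005.

[22] D. Shah and T. Zaman. Rumors in a network: Who's the culprit? *IEEE Trans. Inf. Theory*, 57(8):5163–5181, 2011.

[23] G. Tong, S. Li, W. Wu, and D.-Z. Du. Effector detection in social networks. *IEEE Trans. Comput. Soc. Syst.*, 2016. arXiv:1612.03864.

[24] X. Zhai, W. Wu, and W. Xu. Cascade source inference in networks: A Markov chain Monte Carlo approach. *Computational Social Networks*, 2:17, 2015.
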